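# A Short Proof of the (Bi)Simulation Theorem for Asynchronous $l$-Complete Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Schmuck and Raisch on asynchronous state space $\phi$-dynamical systems. The theorem states that (i) such a system is simulated by its strongest asynchronous $l$-complete approximation, and (ii) the canonical relation between the two is an $l$-initial bisimulation if and only if the system is asynchronously $l$-complete and sharing a recent past defines a simulation of the system by itself. Both parts follow from one lemma, which turns simulation into an inclusion between sets of futures. The printed statement needs four small repairs: one in the initial condition of the approximation, two in the definition of simulation, and a nonemptiness assumption in the synchronous case. The original argument relies on all four, and we show that the theorem fails without any one of them.

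## I. Introduction

Controllers for systems with continuous dynamics and discrete specifications are often designed on a finite state abstraction. This requires a guarantee that the abstraction can follow every move of the system. It is also useful to know when the system can follow every move of the abstraction.

For quotient abstractions, such guarantees are given by simulation and bisimulation relations [6]. Moor and Raisch [5] proposed a different abstraction, whose state stores the last $l$ external symbols, and Schmuck and Raisch [3] extended it to time variant systems. In [1, Thm. 1] they related this abstraction to the original system, using the simulation relations over multiple time scales from [2]. The original system may evolve in continuous time and need not be described by a next state relation. Schmuck, Tabuada and Raisch [4, Thm. 3] later obtained a counterpart for discrete time state machines and one-step simulation relations. We know of no other proof in the generality of [1].

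The proof in [1] involves four relations. It checks the trajectory matching condition separately for three of them, by concatenations and changes of time variables, and it imports further lemmas from [2] and [3]. Our proof is simpler in three ways:

1. The four relations are instances of one relation, defined between any two systems, so the matching condition is checked only once.
2. After this check, the theorem is a comparison of sets of symbol sequences, and no internal trajectory has to be constructed.
3. No result of [1]–[4] is used.

Several ingredients are known. The appendix of [1] already attaches a witness of a recent past to a trajectory, and [1, Remark 1] notes, for one of the four relations, that related states stay related automatically. Our main lemma develops this observation. It is an analogue of the classical fact that simulation and trace inclusion agree for deterministic processes (see [8]), although the systems here need not be deterministic.

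Section II fixes notation. Sections III–V recall the systems, their approximations and the simulation relations, and mark the departures from the printed definitions. Section VI contains the main lemma and the theorem. Appendix A proves the lemma. Appendix B, which the proof does not use, shows that the repairs are needed.

## II. Preliminaries

Let $T\subseteq\mathbb R$ be a right-unbounded time axis. The *concatenation* of two possibly partial signals $y,y'$ at $t,t'\in T$ is

$$
(y\wedge^t_{t'}y')(s)=\begin{cases}y(s),&s<t,\\ y'(s-t+t'),&s\ge t.\end{cases}
$$

As in [1], this presupposes $s-t+t'\in T$ for $s\geq t$, which holds for example for $T=\mathbb N_0$ and $T=\mathbb R_0^+$. The identity on $\mathbb N_0$ is denoted by $\mathbf i$.

We treat signals in $\Gamma^{\mathbb N_0}$ as infinite strings and join strings by juxtaposition. The empty string is $\lambda$. Fix $l\in\mathbb N_0$. For a finite string $u$, let $\langle u\rangle$ be its suffix of length $\min(l,|u|)$. For all finite strings $u,u',v$,

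$$
\langle u\rangle=\langle u'\rangle\ \Rightarrow\ \langle uv\rangle=\langle u'v\rangle. \tag{1}
$$

## III. $\phi$-Dynamical Systems, Pasts and Futures

**Definition 1** ([1], Defs. 1, 2). Let $\mathcal B_S\subseteq(W\times X)^T$. Let $\phi$ assign to each $w\in\pi_W(\mathcal B_S)$ a set of pairs $(\gamma,\tau)$, where $\gamma\in\Gamma^{\mathbb N_0}$ and $\tau:T\rightharpoonup\mathbb N_0$ is a surjective, nondecreasing partial map. A *run* is a tuple $r=(w,x,\gamma,\tau)$ with $(w,x)\in\mathcal B_S$ and $(\gamma,\tau)\in\phi(w)$. The *external behavior* $\mathcal B_E$ is the set of signals $\gamma$ of runs.

A *point* is a pair $p=(r,t)$ of a run and a time $t\in\operatorname{dom}\tau$. It has *state* $x(t)$, *external time* $k=\tau(t)$, *past* $\gamma(0)\cdots\gamma(k-1)$ and *future* $\gamma(k)\gamma(k+1)\cdots$.

These data form an **asynchronous state space $\phi$-dynamical system** $\Sigma$, briefly a *system*, if the following holds. For any points $p=(r,t)$ and $q=(r',t')$ with the same state and with external times $k$ and $k'$, the *splice*

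$$
p\wedge q:=\big(w\wedge^t_{t'}w',\ \ x\wedge^t_{t'}x',\ \ \gamma\wedge^k_{k'}\gamma',\ \ \tau\wedge^t_{t'}(\tau'+k-k')\big) \tag{2}
$$

is a run. ◁

Let $X_E^k$ be the set of states of points with external time $k$, let $X_E=\bigcup_kX_E^k$, and let $X_I^t=\{x(t)\mid(w,x)\in\mathcal B_S\}$.

For $\xi\in X$, let $P(\xi)$ and $F(\xi)$ be the sets of pasts and of futures of the points with state $\xi$. The external signal of $p\wedge q$ is the past of $p$ followed by the future of $q$. Hence

$$
P(\xi)\,F(\xi)\subseteq\mathcal B_E. \tag{3}
$$

Next, let $(r,t)$ and $(r,s)$ be points of one run with $t\le s$, and let $v=\gamma(\tau(t))\cdots\gamma(\tau(s)-1)$ be the string emitted between them. Then

$$
P(x(t))\,v\subseteq P(x(s)). \tag{4}
$$

Indeed, if $p$ has state $x(t)$ and past $u$, then the shifted copy of $(r,s)$ in $p\wedge(r,t)$ has state $x(s)$ and past $uv$.

## IV. The $l$-Complete Approximation

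**Definition 2.** For a system $\Sigma$, let $\hat{\mathcal B}$ be the set of all $\gamma\in\Gamma^{\mathbb N_0}$ such that

- the first $l$ symbols of $\gamma$ form a prefix of a signal in $\mathcal B_E$, and
- every block of $l+1$ consecutive symbols of $\gamma$ occurs in a signal in $\mathcal B_E$.

The **strongest asynchronous $l$-complete approximation** $\hat\Sigma$ has time axis $\mathbb N_0$ and the runs $(\gamma,z,\gamma,\mathbf i)$, where $\gamma\in\hat{\mathcal B}$ and $z(k)=\langle\gamma(0)\cdots\gamma(k-1)\rangle$. Its state space $Z$ is the set of all values $z(k)$. ◁

Clearly $\mathcal B_E\subseteq\hat{\mathcal B}$, and $\Sigma$ is called *asynchronously $l$-complete* if equality holds. The set $Z$ is finite if $\Gamma$ is. We write $Z_E^k$ and $\hat F(\zeta)$ for the reachable sets and the sets of futures of $\hat\Sigma$.

The next lemma is the usual argument that an $l$-complete behavior has memory span $l$ (cf. [7], [3]).

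**Lemma 1.** $\hat\Sigma$ is a system.

*Proof.* Let $uf,u'f'\in\hat{\mathcal B}$ with $\langle u\rangle=\langle u'\rangle$. If $|u|<l$, then $u=u'$. Otherwise $uf'$ has the same first $l$ symbols as $uf$, and each of its blocks of length $l+1$ lies in $u$ or in $\langle u\rangle f'$, which is a tail of $u'f'$. In both cases $uf'\in\hat{\mathcal B}$. By (1), the run belonging to $uf'$ is the splice (2). ∎

**Remark 1.** In [1] the prefix condition is printed with $l+1$ symbols. This gives a behavior $\hat{\mathcal B}'$ with $\mathcal B_E\subseteq\hat{\mathcal B}'\subseteq\hat{\mathcal B}$, for which Lemma 1 can fail (Appendix B). Our $\hat{\mathcal B}$ is the behavior generated by the state machine in [1, Lemma 3], and it is the one used in [4].

No case of [1, Thm. 1] is lost by this choice. Its premises include that the approximation is a system, and then $\hat{\mathcal B}'=\hat{\mathcal B}$. To see this, let $\gamma\in\hat{\mathcal B}$ begin with $\zeta\sigma$, where $|\zeta|=l$ and $\sigma\in\Gamma$. Some signal of $\mathcal B_E$ begins with $\zeta$, and some signal of $\mathcal B_E$ contains $\zeta\sigma$. Splicing them at the abstract state $\zeta$ gives a signal in $\hat{\mathcal B}'$ that begins with $\zeta\sigma$. Hence $\gamma\in\hat{\mathcal B}'$. ◁

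## V. Simulation Relations

**Definition 3** (cf. [1], Defs. 4, 5). Let $\Sigma_1,\Sigma_2$ be systems over the same set $\Gamma$. A relation $\mathcal R\subseteq X_1\times X_2$ satisfies the **matching condition** if the following holds. For all points $p=(r_1,t_1)$ of $\Sigma_1$ and $q=(r',t_2)$ of $\Sigma_2$ with related states and with external times $k_1,k_2$, there is a run $r_2$ of $\Sigma_2$ such that

- **(a)** $\gamma_2$ is the past of $q$ followed by the future of $p$;
- **(b)** $w_2,x_2,\tau_2$ agree with $w',x',\tau'$ before $t_2$, and $x_2(t_2)=x'(t_2)$, $\tau_2(t_2)=k_2$;
- **(c)** for all $j\ge0$ and $s_1\in\tau_1^{-1}(k_1+j)$ with $s_1>t_1$, there is $s_2\in\tau_2^{-1}(k_2+j)$ with $s_2\ge t_2$ and $(x_1(s_1),x_2(s_2))\in\mathcal R$.

We say that $\mathcal R$ *covers $A$ by $B$* if every element of $A$ is related to an element of $B$. The four types of **simulation relation** from $\Sigma_1$ to $\Sigma_2$ are defined by the following requirements.

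| Type | Symbol | Matching is required for | $\mathcal R$ covers |
|---|---|---|---|
| $m$-initial | $\preceq_m$ | all $p,q$ | $X^m_{E,1}$ by $X^m_{E,2}$ |
| asynchronous | $\preceq_{\rm a}$ | all $p,q$ | $X_{E,1}$ by $X_{E,2}$ |
| externally synchronous | $\preceq_{\rm es}$ | $k_1=k_2$ | $X^k_{E,1}$ by $X^k_{E,2}$ for all $k$ |
| synchronous ($T_1=T_2$) | $\preceq_{\rm s}$ | $k_1=k_2$ and $t_1=t_2$ | $X^t_{I,1}$ by $X^t_{I,2}$ for all $t$ |

Each symbol asserts that a relation of that type exists. The set of $l$-initial simulation relations is $\mathfrak R_l(\Sigma_1,\Sigma_2)$. We write $\Sigma_1\cong_l\Sigma_2$ if some $\mathcal R\in\mathfrak R_l(\Sigma_1,\Sigma_2)$ has $\mathcal R^{-1}\in\mathfrak R_l(\Sigma_2,\Sigma_1)$. ◁

**Remark 2.** The printed definition has $s_2>t_2$ in (c) and omits $\tau_2(t_2)=k_2$ from (b). The proofs in [1] rely on the version above: the proof of its Lemma 5 uses $s_2=t_2$ for $j=0$, and the proof of its Lemma 6 splices $r_2$ at $t_2$ with external time $k_2$. The two versions agree when all time scale transformations $\tau$ are $\mathbf i$. In general the theorem fails without either change (Appendix B). ◁

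## VI. Relating a System and its Approximation through Futures

In our notation, the relations of [1, (15)–(17)] are

$$
\begin{aligned}
\mathcal R_0&=\{(\xi,\langle u\rangle)\mid u\in P(\xi)\},\\
\mathcal R_l&=\{(\xi,\langle u\rangle)\mid u\in P(\xi),\ |u|\ge l\},\\
\mathcal R_{\mathcal X}&=\{(\xi',\xi)\mid(\xi',\zeta),(\xi,\zeta)\in\mathcal R_l\text{ for some }\zeta\}.
\end{aligned}
$$

Each of them says that two states share a recent past. For any systems $\Sigma_1,\Sigma_2$ over $\Gamma$ and $m\in\{0,l\}$, define

$$
\mathcal Q_m(\Sigma_1,\Sigma_2)=\big\{(\xi_1,\xi_2)\ \big|\ \langle u_1\rangle=\langle u_2\rangle\text{ for some }u_i\in P_i(\xi_i)\text{ with }|u_i|\ge m,\ i=1,2\big\}.
$$

A point of $\hat\Sigma$ with past $u$ has state $\langle u\rangle$, and every past in $\Sigma$ is also a past in $\hat\Sigma$. Therefore

$$
\mathcal R_0=\mathcal Q_0(\Sigma,\hat\Sigma),\quad
\mathcal R_l=\mathcal Q_l(\Sigma,\hat\Sigma),\quad
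\mathcal R_l^{-1}=\mathcal Q_l(\hat\Sigma,\Sigma),\quad
\mathcal R_{\mathcal X}=\mathcal Q_l(\Sigma,\Sigma). \tag{5}
$$

**Lemma 2.** For systems $\Sigma_1,\Sigma_2$ over $\Gamma$, the relation $\mathcal Q_m(\Sigma_1,\Sigma_2)$ satisfies the matching condition if and only if $F_1(\xi_1)\subseteq F_2(\xi_2)$ for all its pairs $(\xi_1,\xi_2)$.

*Proof.* See Appendix A. ∎

We can now prove the main result. Its parts are numbered as in [1]. The printed hypothesis of (iv) also admits $\phi(w)=\emptyset$. This has to be excluded (Appendix B), and it is tacitly excluded in the proof of [2, Lemma 1], on which [1] relies.

**Theorem 1** (cf. [1], Thm. 1). Let $\Sigma$ be an asynchronous state space $\phi$-dynamical system, let $l\in\mathbb N_0$, and let $\hat\Sigma$ be as in Definition 2. In the sense of Definition 3:

- **(i)** $\Sigma\preceq_0\hat\Sigma$.
- **(ii)** $\Sigma\preceq_{\rm es}\hat\Sigma$.
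- **(iii)** $\Sigma\preceq_{\rm a}\hat\Sigma$.
- **(iv)** If $T=\mathbb N_0$ and every $\phi(w)$ is a nonempty set of pairs $(\gamma,\mathbf i)$, then $\Sigma\preceq_{\rm s}\hat\Sigma$.
- **(v)** $\Sigma\preceq_l\hat\Sigma$.
- **(vi)** It holds that

$$
\begin{pmatrix}\mathcal B_E=\hat{\mathcal B}\\ \wedge\ \mathcal R_{\mathcal X}\in\mathfrak R_l(\Sigma,\Sigma)\end{pmatrix}
\Leftrightarrow
\begin{pmatrix}\mathcal R_l\in\mathfrak R_l(\Sigma,\hat\Sigma)\\ \wedge\ \mathcal R_l^{-1}\in\mathfrak R_l(\hat\Sigma,\Sigma)\end{pmatrix}
\Rightarrow\ \Sigma\cong_l\hat\Sigma .
$$

*Proof.* By Lemma 1 and (5), Lemma 2 applies to all four relations.

**(i)–(v).** If $u\in P(\xi)$, then $uF(\xi)\subseteq\mathcal B_E\subseteq\hat{\mathcal B}$ by (3). Thus

$$
F(\xi)\subseteq\hat F(\langle u\rangle)\qquad\text{for all }u\in P(\xi), \tag{6}
$$

so $\mathcal R_0$ and $\mathcal R_l$ satisfy the matching condition. Every $\xi\in X_E^k$ has a past $u$ of length $k$. It is related to $\langle u\rangle\in Z_E^k$ by $\mathcal R_0$, and also by $\mathcal R_l$ if $k=l$. Hence $\mathcal R_0$ proves (i)–(iii) and $\mathcal R_l$ proves (v). Under the hypothesis of (iv), $X_I^t=X_E^t$ and $Z_I^t=Z_E^t$, so $\mathcal R_0$ proves (iv) as well.

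**(vi).** The last implication holds by definition, and we have just shown $\mathcal R_l\in\mathfrak R_l(\Sigma,\hat\Sigma)$.

The two remaining covering conditions always hold. For $\mathcal R_{\mathcal X}$, every state in $X_E^l$ is related to itself. For $\mathcal R_l^{-1}$, every $\zeta\in Z_E^l$ is a prefix of length $l$ of a signal in $\mathcal B_E$. Since time scale transformations are surjective, $\zeta\in P(\xi_\zeta)$ for some $\xi_\zeta\in X_E^l$.

By Lemma 2, it remains to prove that the following are equivalent:

- **(A)** $\mathcal B_E=\hat{\mathcal B}$, and $F(\xi')\subseteq F(\xi)$ whenever $(\xi',\zeta),(\xi,\zeta)\in\mathcal R_l$.
- **(B)** $\hat F(\zeta)\subseteq F(\xi)$ whenever $(\xi,\zeta)\in\mathcal R_l$.

Assume (A), and let $(\xi,\zeta)\in\mathcal R_l$ and $f\in\hat F(\zeta)$. Then $uf\in\hat{\mathcal B}=\mathcal B_E$ for some $u$ with $\langle u\rangle=\zeta$. So some point of $\Sigma$ has past $u$ and future $f$. Its state $\xi'$ satisfies $(\xi',\zeta)\in\mathcal R_l$, and therefore $f\in F(\xi')\subseteq F(\xi)$.

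Assume (B). If $(\xi',\zeta),(\xi,\zeta)\in\mathcal R_l$, then (6) gives $F(\xi')\subseteq\hat F(\zeta)\subseteq F(\xi)$. Finally, write any $\gamma\in\hat{\mathcal B}$ as $\zeta f$ with $|\zeta|=l$. Then $\zeta\in P(\xi_\zeta)$ and $f\in\hat F(\zeta)\subseteq F(\xi_\zeta)$, so $\gamma\in\mathcal B_E$ by (3). ∎

**Remark 3.** Condition (B) is an infinite horizon counterpart of *state-based asynchronous $l$-completeness* [4, Def. 8], which asks for a similar inclusion one symbol at a time. Working with whole futures avoids an induction over time followed by a passage to the limit. This is why the proof needs no completeness assumption on $\mathcal B_S$, and so allows eventuality properties. ◁

## VII. Conclusion

If two states share a recent past and both emit the same string, the states they reach again share a recent past. For this relation, matching trajectories therefore amounts to an inclusion of futures. With the repairs stated above, this gives all six parts of the theorem of Schmuck and Raisch for asynchronous state space $\phi$-dynamical systems, in discrete or continuous internal time.

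## Appendix

### A. Proof of Lemma 2

"⇒": Let $\xi_1,\xi_2$ be related and let $f\in F_1(\xi_1)$. Choose a point $p$ with state $\xi_1$ and future $f$. Choose any point $q=(r',t_2)$ with state $\xi_2$, which is possible because $\xi_2$ has a past. Let $r_2$ be the matching run. By (a) and (b), $(r_2,t_2)$ is a point with state $\xi_2$ and future $f$.

"⇐": Let $p=(r_1,t_1)$ and $q=(r',t_2)$ have related states. By the inclusion, some point $q^*$ of $\Sigma_2$ has the state of $q$ and the future of $p$. The run $r_2:=q\wedge q^*$ satisfies (a) and (b) by (2).

For (c), let $j$ and $s_1$ be given. If $j=0$, take $s_2=t_2$. Otherwise take any $s_2\in\tau_2^{-1}(k_2+j)$. It exists and exceeds $t_2$ because $\tau_2$ is surjective and nondecreasing. Between $t_i$ and $s_i$, both runs $r_i$ emit the same string $v$, namely the first $j$ symbols of the future of $p$. Let the pasts $u_i\in P_i(x_i(t_i))$ witness that $x_1(t_1)$ and $x_2(t_2)$ are related. Then $u_iv\in P_i(x_i(s_i))$ by (4), and $\langle u_1v\rangle=\langle u_2v\rangle$ by (1). So $x_1(s_1)$ and $x_2(s_2)$ are related. ∎

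### B. Why the Repairs are Needed

Each example undoes one repair. Each is also a counterexample under the definitions as printed in [1]. A state machine is regarded as the system of its infinite paths from the initial state, with $T=\mathbb N_0$ and $\phi(w)=\{(w,\mathbf i)\}$.

**Example 1** (prefixes of length $l+1$). Let $l=1$ and consider the machine $0\xrightarrow{a}1\xrightarrow{a}2\xrightarrow{b}2$ with initial state $0$. Every signal in $\hat{\mathcal B}'$ begins with $aa$. A $0$-initial simulation relation contains $(0,\lambda)$, and hence $(2,a)$ by (c). Matching a point with state $2$ against an abstract point with past $a$ then requires $ab^\omega\in\hat{\mathcal B}'$. So (i) fails. Lemma 1 fails too, since $ab^\omega$ is an abstract splice of $aab^\omega$ with itself. ◁

**Example 2** ($s_2>t_2$). Let $T=\mathbb N_0$ and take a single run, with $w=\gamma=a^\omega$, $x(t)=t$ and $\tau(t)=\lfloor t/2\rfloor$. A $0$-initial simulation relation contains $(0,\lambda)$. For $t_1=t_2=0$, $j=0$ and $s_1=1$, the strict form of (c) asks for $s_2\in\mathbf i^{-1}(0)$ with $s_2>0$. So (i) fails. ◁

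**Example 3** ($\phi(w)=\emptyset$). Let $l=1$ and consider the machine $A\xrightarrow{a}A\xrightarrow{a}B\xrightarrow{b}C\xrightarrow{c}C$ with initial state $A$. Add to $\mathcal B_S$ the trajectory $w=c^\omega$, $x\equiv C$, with $\phi(w)=\emptyset$. The runs do not change, but now $C\in X_I^1$, while $Z_I^1=\{a\}$. A synchronous simulation relation must therefore contain $(C,a)$. Matching at time $2$ requires $aac^\omega\in\hat{\mathcal B}$, although $ac$ never occurs in $\mathcal B_E$. So (iv) fails. ◁

**Example 4** (omitting $\tau_2(t_2)=k_2$). Let $l=2$. Consider the machine with initial state $o$ and the following transitions, for $\sigma\in\{a,b\}$:

$$
\begin{gathered}
o\xrightarrow{\sigma}o_\sigma\xrightarrow{\sigma}\xi,\qquad
o_\sigma\xrightarrow{\sigma}\eta_\sigma,\qquad
o\xrightarrow{c}o_c\xrightarrow{c}\eta_\sigma,\\
\xi\xrightarrow{d}D\xrightarrow{d}D,\qquad
\eta_\sigma\xrightarrow{d}D,\qquad
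\eta_\sigma\xrightarrow{e}\theta_\sigma\xrightarrow{e}E\xrightarrow{e}E .
\end{gathered}
$$

Add *delayed* runs, which reach $\xi$ by $\sigma\sigma$, move to $\eta_\sigma$ with a new internal symbol, and then follow any path. On these runs $\phi$ deletes the new symbol, and $\tau$ is given by $\tau(t)=t$ for $t<2$ and $\tau(t)=t-1$ for $t>2$, with $\tau(2)$ undefined. A delayed run has no point with state $\xi$, so the runs remain closed under splicing. Moreover,

$$
\mathcal B_E=\{aa,bb,cc\}\,\{d^\omega,e^\omega\}=\hat{\mathcal B}.
$$

The relation $\mathcal R_{\mathcal X}$ has the classes $\{\xi,\eta_a,\eta_b\}$, $\{\theta_a,\theta_b\}$, $\{D\}$ and $\{E\}$. Related states have the same futures, except that $\xi$ lacks $e^\omega$. If $\tau_2(t_2)=k_2$ is not required, a delayed run matches this future. Then $\mathcal R_{\mathcal X}$ is a $2$-initial simulation relation.

However, $\mathcal R_l^{-1}$ is not. It contains $(aa,\xi)$, so the abstract point with past $aa$ and future $e^\omega$ must be matched from the point with state $\xi$ and past $bb$. Every run with external signal $bbe^\omega$ has state $\theta_b$ at external time $3$, and $(ae,\theta_b)\notin\mathcal R_l^{-1}$. So (vi) fails. ◁
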